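# Bank monitoring incentives with many types: an integral condition and a sharp lower bound for the credible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the explicit two-type credible set of Hernández Santibáñez, Possamaï and Zhou [7] extends to more types of banks, keeping their class of contracts, which has no initial lottery. For every pool of at least two loans, every compact interval of types and every $n\ge 3$, we construct a profile of values such that any $n$ types can be given their values by one contract, while every screening menu misses the profile by at least a constant times $n^{-2}$. The exponent is optimal. In particular, conditions involving a bounded number of types cannot describe the credible set. The proof rests on an exact characterisation, through an integral inequality, of the profiles generated by menus. It holds for at least two loans, when the ratio of the extreme types does not exceed an explicit constant. We also show that for every pool size, the credible set of three types is not convex.

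## 1 Introduction

Much of the theory of adverse selection rests on a simple description of the utilities that a Principal can give to the different types of an Agent. When utility is quasi-linear and affine in a scalar type, the works of Myerson [8] and Rochet [12] identify these profiles with convex functions having admissible slopes. Feasibility can then be tested on three types at a time. Carroll [3] studies more generally when local incentive constraints suffice. Matters are different in the generalised agency problems of Myerson [9], where the Agent may both misreport her type and disobey. Gottlieb and Moreira [6] and Castro-Pires, Chade and Swinkels [4] give conditions under which such problems simplify. With finitely many actions and outcomes, Alon, Dütting and Talgam-Cohen [1] characterise implementable allocation rules by linear programming duality, and show that monotonicity is no longer sufficient.

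In continuous time, Cvitanić, Wan and Yang [5] added adverse selection to the model of Sannikov [14]. They introduced the *credible set*, formed by the pairs of values that two types can derive from the same contract, which is the state space of the Principal's problem. Hernández Santibáñez, Possamaï and Zhou [7] computed this set rigorously in the securitisation model of Pagès [10] and Pagès and Possamaï [11], where a bank monitors a pool of loans on behalf of an investor. It is a convex region between two explicit curves. More recently, Alvarez, Ekren and Huang [2] described the two-type credible set of a diffusion model by stochastic target techniques. They point out that their method would need smooth solutions of a curvature-flow equation to handle more types. Menus for Poisson models with private effort costs are also studied by Tian, Zhang, Sun and Duenyas [15].

The restriction to two types is presented in [7] mainly as a matter of tractability. One might hope that the general credible set is obtained by imposing the conditions of [7] on every pair of types, together with some further conditions on triples or quadruples. We prove that nothing of this kind is possible. Our results are the following.

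* **A sharp lower bound** (Theorem 5.1). With at least two loans, for all values of the parameters and on any compact interval of types, the worst error made by testing credibility on $n$ types at a time is exactly of order $n^{-2}$. This is the order already given by interpolating a convex function at $n$ points. The lower bound persists if the investor may offer a menu, and it is witnessed by a set of $O(n)$ types.
* **The missing condition** (Theorem 4.1). Suppose in addition that the ratio of the best type to the worst is at most an explicit constant, which is at least $1+1/\varepsilon$, where $\varepsilon$ is the impact of shirking on default risk. We then characterise all the profiles generated by menus, through shape constraints and one integral inequality. The same conditions describe the part of the credible set that corresponds, for two types, to the region adjacent to the upper boundary. Without discounting, the constant cannot be increased.
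* **Loss of convexity** (Proposition 5.1). For any pool size and any three types, the credible set is not convex. The same example shows that the investor's two-type value function, when he hires the bad bank, can fail to be concave.

We are not aware of earlier results of this kind for the model of [7].

Our method does not use Hamilton–Jacobi–Bellman equations, whose dimension would grow with the number of types. We consider the contract designed for one type, and let each better type take it and start monitoring earlier than recommended. A suitable average of these truth-telling constraints eliminates every unknown feature of the contract. Averaging double deviations is the idea behind the dual certificates of [1]. Here the weights are explicit, and a matching family of contracts shows that nothing is lost. This family generalises the delayed payments which reach the upper boundary in [7].

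Section 2 recalls the model and Section 3 examines the bank's problem. The characterisation is given in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open. All proofs are in the Appendix.

**Notations:** We write $x^+:=\max\{x,0\}$, and $\|\cdot\|$ for the supremum norm on the set of types under consideration. An interval of types always means $[\rho_b,\rho_g]$ with $0<\rho_b<\rho_g<\infty$.

## 2 The model

### 2.1 Preliminaries

We use the model of [7, Section 2]. A bank ("she") manages $I\ge1$ loans, and $N_t$ counts the defaults up to time $t$. Her strategy is a predictable process $k$, where $k_t\in\{0,\dots,I-N_{t-}\}$ is the number of loans she does not monitor. It gives her a private benefit $Bk_t$ per unit of time. Under the associated probability $\mathbb P^k$, defaults occur with intensity
$$\alpha_{I-N_{t-}}\big(I-N_{t-}+\varepsilon k_t\big).$$
The constants $B,\varepsilon,\alpha_1,\dots,\alpha_I$ are positive, and the bank discounts at rate $r\ge0$. We set
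$$\lambda_0:=I\alpha_I,\quad \lambda_1:=(1+\varepsilon)\lambda_0,\quad \delta:=\lambda_1-\lambda_0,\quad a:=r+\lambda_0,\quad c:=r+\lambda_1,\quad b:=\frac{B}{\varepsilon\alpha_I},\quad u:=\frac{BI}{c}.$$
The following relations are used throughout:
$$c=a+\delta,\qquad BI=\delta b=cu,\qquad \delta(b-u)=au. \tag{2.1}$$

The number $u$ is the value of shirking until the first default. The value of shirking until the last one is $C:=C(I)$, where
$$C(0):=0,\qquad C(j):=\frac{Bj+(1+\varepsilon)j\alpha_jC(j-1)}{r+(1+\varepsilon)j\alpha_j}.$$

### 2.2 Description of the contracts and menus

The investor ("he") offers contracts $\Psi=(\theta,D)$, predictable for the filtration generated by defaults and liquidation. At a default time $t$, the pool is maintained with probability $\theta_t$ and liquidated otherwise. We denote by $\tau$ the liquidation time, which is at the latest the last default.

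The cumulative payment $D$ is càdlàg and non-decreasing, with $D_{0-}=0$. It must satisfy $\mathbb E^{\mathbb P^0}[\mathrm e^{p\tau}(\int_{[0,\tau]}\mathrm e^{-rs}\mathrm dD_s)^2]<\infty$ for some $p>0$. This holds for an initial lump sum followed by payments at a bounded rate.

A bank of type $\rho>0$ obtains
$$J_\rho(k):=\mathbb E^{\mathbb P^k}\bigg[\int_{[0,\tau]}\mathrm e^{-rs}\big(\rho\,\mathrm dD_s+Bk_s\,\mathrm ds\big)\bigg],\qquad U^\Psi(\rho):=\sup_kJ_\rho(k).$$
By [7, Proposition 3.1], this supremum is finite and attained.

**Definition 2.1.** Let $\mathfrak R\subset(0,\infty)$ be a set of types. A profile $U:\mathfrak R\to\mathbb R$ is

* *credible* if $U=U^\Psi$ on $\mathfrak R$ for some contract $\Psi$;
* *implementable* if for every $\hat\rho\in\mathfrak R$ there is a contract $\Psi$ such that $U^\Psi\le U$ on $\mathfrak R$ and $U^\Psi(\hat\rho)=U(\hat\rho)$.

The corresponding sets are denoted by $\mathcal C(\mathfrak R)\subset\mathcal M(\mathfrak R)$.

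For two types, $\mathcal C(\mathfrak R)$ is the credible set of [7] with $I$ loans left. The set $\mathcal M(\mathfrak R)$ consists of the values generated by truthful screening menus. We omit participation constraints, which only bound $U$ from below.

Both properties are preserved by restriction to fewer types, and a credible profile extends to any larger set of types. So does an implementable profile on a finite set: each additional type picks her preferred contract in the menu.

### 2.3 Comments on the modelling choices

As in [7], the only lottery is the liquidation decision, so that a contract is deterministic until the first default. We allow all the contracts of [7, Section 2.2], which are those used there to define the credible set. In particular, the bank's value may increase when the pool survives a default. Such jumps are excluded for technical convenience in the control formulation of [7, Section 4.4], and we do not exclude them.

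## 3 The bank's problem before the first default

Fix a contract and a strategy $k$. Until the first default, $\theta$, $D$ and $k$ coincide with deterministic functions of time, for which we keep the same symbols. Define the monitored fraction of the pool and the discounted survival probability by
$$m_t:=1-\frac{k_t}{I},\qquad Q_t:=\exp\bigg(-\int_0^t(c-\delta m_s)\,\mathrm ds\bigg).$$

Given that the first default occurs at $t$, let $\pi_t\ge0$ and $\gamma_t\ge0$ be the expected subsequent payments and private benefits. They are discounted to $t$ and computed before the liquidation lottery, and they do not depend on $m$. The same expectations, given that no default has occurred before $t$, are
$$P_t:=\frac1{Q_t}\int_{[t,\infty)}Q_s\big(\mathrm dD_s+(\lambda_1-\delta m_s)\pi_s\,\mathrm ds\big),\qquad \beta_t:=\frac1{Q_t}\int_t^\infty Q_s\big(\delta b(1-m_s)+(\lambda_1-\delta m_s)\gamma_s\big)\mathrm ds.$$

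The continuation utility of type $\rho$ under $k$, and her expected loss at default, are
$$X^\rho_t:=\rho P_t+\beta_t,\qquad h_t^\rho:=X_t^\rho-\rho\pi_t-\gamma_t\le X^\rho_t.$$
Thus $J_\rho(k)=X_0^\rho$ and, on intervals of the form $[s,t)$,
$$\mathrm dX^\rho_t=\big(rX^\rho_t+(\lambda_1-\delta m_t)h^\rho_t-\delta b(1-m_t)\big)\mathrm dt-\rho\,\mathrm dD_t. \tag{3.1}$$

The first item below is the usual incentive computation of [7, 11], written for a strategy which need not be optimal.

**Lemma 3.1.**

(i) *Let $k'$ differ from $k$ only before the first default and on a bounded time interval, and let $m',Q'$ be associated with $k'$. Then*
$$J_\rho(k')-J_\rho(k)=\delta\int_0^\infty Q'_t(m'_t-m_t)(h^\rho_t-b)\,\mathrm dt.$$

(ii) *If $\gamma\le g$ for a constant $g\geq 0$, then $\beta_0\le u+\lambda_1g/c$, with equality when $m\equiv0$ and $\gamma\equiv g$. In all cases, $\beta_0\le C$.*

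(iii) *If $m=0$ a.e. on $[0,T]$, then $\mathrm e^{-ct}(X_t^\rho-u)$ and $\mathrm e^{-ct}(\beta_t-u)$ are non-increasing on $[0,T]$.*

(iv) *If $k$ is optimal for type $\rho$ and $T:=\operatorname{ess\,inf}\{t:m_t>0\}$ is finite, then $X_T^\rho\ge b$.*

**Corollary 3.1.** *An implementable profile $U$ satisfies $U\ge u$, and is the pointwise maximum of a family of affine functions $\beta+\rho P$ with $P\ge0$ and $0\le\beta\le C$. Hence $U$ is convex and non-decreasing, $U(\rho)/\rho$ is non-increasing, and $(U(\rho)-C)/\rho$ is non-decreasing.*

We also need three elementary constructions, versions of which appear in [7, Section 4.3 and Appendix B].

**Lemma 3.2.**

(i) *Under the annuity $\theta\equiv0$, $\mathrm dD_t=aM\,\mathrm dt$, every type with $\rho M\ge b$ finds it optimal to monitor, and obtains $\rho M$.*

(ii) *The profile $\beta+\rho P$ is credible whenever $P\ge0$ and $u\le\beta\le C$.*

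(iii) *If $W\in\mathcal C(\mathfrak R)$, $W\le b$ on $\mathfrak R$ and $\kappa\ge1$, then $u+(W-u)/\kappa\in\mathcal C(\mathfrak R)$.*

## 4 Credible set for an interval of types

In this section $\mathfrak R=[\rho_b,\rho_g]$.

### 4.1 Contracts with an increasing stake

Consider a contract under which a bank who monitors loses, at a default occurring at $t$, expected payments $b\zeta_t$. Type $\rho$ is willing to monitor when $\rho\zeta_t\ge1$. If $\zeta$ increases, the types therefore start monitoring one after the other. Limited liability requires that this stake never exceed the payments promised to the bank. These grow with interest, and with a premium for the risk already borne.

**Proposition 4.1.** *Let $I\ge2$, let $\zeta:[0,\infty)\to(0,1/\rho_b]$ be non-decreasing, and let $v_0$ be such that*
$$v_t:=\mathrm e^{rt}\bigg(v_0+\lambda_0\int_0^t\mathrm e^{-rs}\zeta_s\,\mathrm ds\bigg)\ge\zeta_t,\qquad t\ge0. \tag{4.1}$$
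*Then the following profile is credible on $\mathfrak R$:*
$$W(\rho):=b\rho v_0+\delta b\int_0^\infty\mathrm e^{-ct}(1-\rho\zeta_t)^+\,\mathrm dt. \tag{4.2}$$

**Remark 4.1.** For $1/\rho_g\le v_0\le1/\rho_b$, the fastest admissible schedule is $\zeta_t=\min\{v_0\mathrm e^{at},1/\rho_b\}$. It gives
$$W(\rho_g)=b\rho_gv_0,\qquad W(\rho_b)=u+(b-u)(\rho_bv_0)^{c/a}.$$
Eliminating $v_0$, we recover the curved part of the upper boundary found in [7].

### 4.2 The marginal type

We now read a schedule off a given profile. The constant profile $u$ is credible, and by Corollary 3.1 every other implementable profile is continuous and satisfies $U(\rho_g)>u$. For any $U$ with $U(\rho_g)>u$, define
$$\kappa:=\max\bigg\{1,\frac{b-u}{U(\rho_g)-u}\bigg\},\qquad \overline U:=u+\kappa(U-u).$$
Passing from $U$ to $\overline U$ removes an initial period during which no type can be made to monitor. We always have $\overline U(\rho_g)\ge b$, and $\overline U=U$ when $U(\rho_g)\ge b$.

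Let $\varphi(t):=u(1-\mathrm e^{-ct})$ be the private benefit from shirking until time $t$ or the first default, whichever comes first. For continuous $U$, set
$$\Pi_t:=\min_{\rho\in\mathfrak R}\frac{\overline U(\rho)-\varphi(t)}{\rho}. \tag{4.3}$$
We call the largest minimiser $\rho_t$ the *marginal type* at time $t$. Put $\zeta_t:=1/\rho_t$ and $v_0:=\Pi_0/b$, and define $v_t$ by the formula in (4.1). Finally, let
$$A_t:=\Pi_0+\lambda_0\int_0^t\mathrm e^{\lambda_1s}\Pi_s\,\mathrm ds,\qquad \Sigma^U_t:=\Pi_t-\mathrm e^{-\lambda_1t}A_t.$$

**Lemma 4.1.** *Let $U$ and $V$ be continuous on $\mathfrak R$ and larger than $u$ at $\rho_g$.*

(i) *For $s\le t$, every minimiser in (4.3) at time $t$ is at most $\rho_s$. In particular $\zeta$ is non-decreasing. Moreover,*
$$\Pi_t=\Pi_0-\delta b\int_0^t\mathrm e^{-cs}\zeta_s\,\mathrm ds.$$

(ii) *We have*
$$\lambda_1A_t-\lambda_0\mathrm e^{\lambda_1t}\Pi_t=\delta b\,\mathrm e^{-rt}v_t,\qquad \Sigma_t^U=\delta b\int_0^t\mathrm e^{-cs}(v_s-\zeta_s)\,\mathrm ds.$$

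(iii) *For every $t\geq0$, $|\Sigma^U_t-\Sigma^V_t|\le2\|\overline U-\overline V\|/\rho_b$.*

### 4.3 The characterisation

**Theorem 4.1.** *Let $U:[\rho_b,\rho_g]\to\mathbb R$ satisfy $U(\rho_g)>u$, and consider the following conditions.*

(A) *$U$ is convex and non-decreasing, $U\ge u$, $\overline U(\rho)/\rho$ is non-increasing, and $(U(\rho)-C)/\rho$ is non-decreasing.*

(B) *For every $t\ge0$,*
$$\frac{\overline U(\rho_g)}{b\rho_g}+\lambda_0\int_0^t\frac{\mathrm e^{-rs}}{\rho_s}\,\mathrm ds\ \ge\ \frac{\mathrm e^{-rt}}{\rho_t}.$$

*Then:*

(i) *If $\rho_g/\rho_b\le c/\delta$ and $U$ is implementable, then* (A) *and* (B) *hold.*

(ii) *If $I\ge2$ and* (A) *and* (B) *hold, then $U$ is implementable. If in addition $(U(\rho)-u)/\rho$ is non-decreasing, then $U$ is credible.*

Condition (A) implies that $U$ is continuous and that $\Pi_0=\overline U(\rho_g)/\rho_g$. Condition (B) then reads $v\ge\zeta$, and it implies that $\Sigma^U$ is non-decreasing.

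When $I\ge2$ and $\rho_g/\rho_b\le c/\delta$, the theorem determines $\mathcal M(\mathfrak R)$ completely. It also shows that $\mathcal M(\mathfrak R)$ and $\mathcal C(\mathfrak R)$ coincide among profiles for which $(U(\rho)-u)/\rho$ is non-decreasing. In the two-type picture of [7], this last condition defines the region between the upper boundary and the line of slope $\rho_g/\rho_b$ through $(u,u)$.

Observe that $c/\delta=1+1/\varepsilon+r/\delta$. In the numerical example of [7], this number exceeds $5$, while $\rho_g/\rho_b=2$. Without discounting, it is the exact range of validity of (i).

**Proposition 4.2.** *If $r=0$ and $\rho_g/\rho_b>c/\delta$, then some credible profile violates* (B).

## 5 Lower bounds

### 5.1 Testing finitely many types at a time

Condition (B) links the type $\rho_t$ to all the better types. We now show that this cannot be avoided by writing the conditions differently.

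**Definition 5.1.** A profile on $\mathfrak R$ is *$n$-wise credible* if its restriction to every set of at most $n$ types is credible.

Such a profile satisfies every necessary condition for credibility, or for implementability, which involves at most $n$ types.

**Theorem 5.1.** *Let $I\ge2$ and let $\mathfrak R=[\rho_b,\rho_g]$ be any interval of types. There is a constant $K>0$, depending only on $\mathfrak R$ and the parameters of the model, such that the following holds for every $n\ge3$.*

(i) *There is an $n$-wise credible profile $U_n$ such that*
$$\|U_n-V\|\ge\frac{K}{n^2}\qquad\text{for every }V\in\mathcal M(\mathfrak R).$$

(ii) *For every $n$-wise credible profile $U$, there is $V\in\mathcal C(\mathfrak R)$ such that*
$$\|U-V\|\le\frac{8C(\rho_g/\rho_b-1)}{n^2}.$$

Part (ii) is the classical rate of approximation of convex functions, see for instance Rote [13], and its proof tests only one well-chosen set of $n$ types. By part (i), testing all such sets improves the worst-case error by no more than a constant factor.

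The example works as follows. Take a stake which first rises slowly, and then as fast as limited liability allows. If only $n$ types matter, the slow part can be replaced by a staircase which none of them distinguishes from the original schedule. The staircase makes the promised payments grow faster, so the initial promise can be reduced by an amount of order $n^{-2}$. Theorem 4.1 shows that this saving is impossible when all types are present.

**Corollary 5.1.** *In the setting of Theorem 5.1, there is a constant $K'$ such that for every $n\ge3$, some set $\mathfrak R_n\subset\mathfrak R$ of at most $K'n$ types carries an $n$-wise credible profile which is not implementable. Consequently, neither $\mathcal C(\mathfrak R_n)$ nor $\mathcal M(\mathfrak R_n)$ can be defined by conditions which each involve at most $n$ coordinates.*

### 5.2 Loss of convexity

**Proposition 5.1.** *Let $I\ge1$, $\rho_b<\rho_g$ and $\eta\in(0,1)$. The profiles $u$ and $b\rho/\rho_b$ are credible on $[\rho_b,\rho_g]$, but*
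$$\ell_\eta(\rho):=(1-\eta)u+\eta\,b\rho/\rho_b$$
*is not a uniform limit of implementable profiles on this interval. Moreover, for any set $\mathfrak R$ of three types, neither $\mathcal C(\mathfrak R)$ nor $\mathcal M(\mathfrak R)$ is convex.*

This has a consequence for two types. Take $I=1$, and let the loan yield $\mu$ per unit of time. As in [7, Section 5.2], let $V^b(u^b,u^g)$ be the supremum of $\mathbb E^{\mathbb P^k}[\mu\tau-D_\tau]$ over the contracts giving the values $u^b$ and $u^g$ to the types $\rho_b$ and $\rho_g$, where $k$ is optimal for $\rho_b$.

**Corollary 5.2.** *If $I=1$, $r=0$ and $\mu\varepsilon\rho_b>B$, then $V^b$ is not concave on the credible set.*

The regularity argument outlined in [7, Section 5.1.1] starts from the concavity, with one loan, of the value of hiring the good bank. The corollary says nothing about that function, but it shows that this step has no counterpart for the bad bank.

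## 6 Extensions

Our construction uses a second loan to adjust the bank's stake, so Theorems 4.1(ii) and 5.1 do not cover $I=1$. When $\rho_g/\rho_b>c/\delta$, we have only shown that (A) and (B) are sufficient. We have not determined which implementable profiles are credible when $(U(\rho)-u)/\rho$ fails to be non-decreasing. Finally, our results describe the values available to the banks, and the investor's optimisation over them remains open.

## A Proofs for the bank's problem

**Proof of Lemma 3.1.** (i) By (3.1),
$$\mathrm d(Q'_tX^\rho_t)=\delta Q'_t(m'_t-m_t)(h^\rho_t-b)\,\mathrm dt-Q'_t\Big(\rho\,\mathrm dD_t+\big(\delta b(1-m'_t)+(\lambda_1-\delta m'_t)(\rho\pi_t+\gamma_t)\big)\mathrm dt\Big).$$
Integrate over $[0,T)$, where $T$ is such that $m'=m$ after $T$. The integral of the subtracted term, added to $Q'_TX^\rho_T$, is $J_\rho(k')$. Since $X^\rho_0=J_\rho(k)$, the formula follows.

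(ii) For $m\in[0,1]$ we have
$$\delta b(1-m)+(\lambda_1-\delta m)g\le(c-\delta m)(u+\lambda_1g/c).$$
Indeed, both sides are affine in $m$, they are equal at $m=0$, and the inequality at $m=1$ follows from $\lambda_0c\le\lambda_1a$. Multiply by $Q_t$, integrate, and use
$$\int_0^\infty Q_t(c-\delta m_t)\,\mathrm dt=1. \tag{A.1}$$
The bound $\beta_0\le C$ follows by induction on the number of loans, taking $g=C(I-1)$.

(iii) For $s\le t\le T$, the definition of $X^\rho$ gives
$$\mathrm e^{-cs}X^\rho_s-\mathrm e^{-ct}X^\rho_t\ge\delta b\int_s^t\mathrm e^{-cx}\,\mathrm dx=u(\mathrm e^{-cs}-\mathrm e^{-ct}).$$
The same holds for $\beta$.

(iv) We have $h^\rho\ge b$ a.e. on $\{m>0\}$. Otherwise, by (i), shirking on a bounded non-null subset of $\{m>0,\ h^\rho<b\}$ would be strictly profitable. Hence $X^\rho_{t_j}\ge b$ along some sequence $t_j\downarrow T$. We conclude using $Q_TX_T^\rho\ge Q_{t_j}X^\rho_{t_j}$ and the continuity of $Q$. ∎

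**Proof of Corollary 3.1.** Permanent shirking yields at least $u$ under any contract. Given $\hat\rho$, take the contract designed for her and one of her optimal strategies. Every type can imitate both choices, so $\beta_0+\rho P_0\le U(\rho)$ on $\mathfrak R$, with equality at $\hat\rho$. By Lemma 3.1(ii), $0\le\beta_0\le C$. The remaining properties hold for each of these affine functions and are preserved by taking maxima. ∎

**Proof of Lemma 3.2.** (i) By (A.1),
$$J_\rho(k)=\int_0^\infty Q_t\big(\rho aM+\delta b(1-m_t)\big)\mathrm dt=\rho M-\delta(\rho M-b)\int_0^\infty Q_t(1-m_t)\,\mathrm dt.$$

(ii) Pay $P$ at time $0$ and nothing afterwards. If $I=1$, then $C=u$ and Lemma 3.1(ii) with $g=0$ concludes. Otherwise, maintain the pool with a constant probability $\vartheta$ at the first default, and thereafter until the last one. By Lemma 3.1(ii), permanent shirking is optimal, and it yields $\rho P+u+\vartheta\lambda_1C(I-1)/c$. The intercept covers $[u,C]$ as $\vartheta$ ranges over $[0,1]$.

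(iii) Let $t_0:=(\log\kappa)/c$. Set $\theta=0$ and pay nothing on $[0,t_0)$, and start the contract generating $W$ at $t_0$. Any strategy is weakly improved by playing optimally from $t_0$ on. For the strategy which does so and shirks before $t_0$,
$$h^\rho_t=X^\rho_t=u+\mathrm e^{-c(t_0-t)}(W(\rho)-u)\le b,\qquad t<t_0.$$
It is therefore optimal by Lemma 3.1(i), and its value is $u+(W(\rho)-u)/\kappa$. ∎

## B Proofs for the characterisation

We first construct the contracts.

**Proof of Proposition 4.1.**

• **Step 1: the contract.** The function $v$ is increasing, and $v'=rv+\lambda_0\zeta$ a.e. Define
$$w_t:=\min\{v_t,1/\rho_b\},\qquad S_t:=b(w_t-\zeta_t),\qquad M:=\frac1{\rho_b}\max\Big\{b,\frac{B}{\varepsilon\alpha_{I-1}}\Big\}.$$
By (4.1), $0\le S_t\le M$.

The contract pays $b(v_0-w_0)$ at time $0$. Until the first default, it then pays at the bounded non-negative rate $d_t:=b(rw_t+\lambda_0\zeta_t-w'_t)$. If this default occurs at $t$, the pool is maintained with probability $S_t/M$. In that case, the bank is paid at rate $(r+(I-1)\alpha_{I-1})M$ until the second default, at which the pool is liquidated. This contract is admissible.

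• **Step 2: the utility of a strategy.** Apply Lemma 3.2(i) to the pool of $I-1$ loans. For $\rho\ge\rho_b$, the best value of $\rho\pi_t+\gamma_t$ is $\rho S_t$, and it is obtained by monitoring after the first default. It remains to choose $m$. We have
$$d_t+(\lambda_1-\delta m_t)S_t=b\big((c-\delta m_t)w_t-w'_t\big)-\delta b(1-m_t)\zeta_t.$$
Since $w$ is bounded, $\int_0^\infty Q_t((c-\delta m_t)w_t-w'_t)\,\mathrm dt=w_0$. Hence
$$J_\rho(k)=b\rho v_0+\delta b\int_0^\infty Q_t(1-m_t)(1-\rho\zeta_t)\,\mathrm dt.$$

• **Step 3: the best response.** Let $y_t:=\int_0^t(1-m_s)\,\mathrm ds\le t$. Then $Q_t=\mathrm e^{-at-\delta y_t}\le\mathrm e^{-cy_t}$, so that for every $T\in[0,\infty]$,
$$\int_0^TQ_t(1-m_t)\,\mathrm dt\le\int_0^{y_T}\mathrm e^{-cy}\,\mathrm dy\le\int_0^T\mathrm e^{-ct}\,\mathrm dt.$$
The function $(1-\rho\zeta_t)^+$ is non-increasing, so its superlevel sets are initial intervals. Integrating the last inequality over the levels gives $J_\rho(k)\le W(\rho)$. Equality holds for $m_t=\mathbf 1_{\{\rho\zeta_t\ge1\}}$. ∎

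**Proof of Lemma 4.1.** (i) Let $s<t$ and let $\rho$ be a minimiser at time $t$. Using $\rho_s$ as a candidate at time $t$, and $\rho$ as a candidate at time $s$, we get
$$\frac{\varphi(t)-\varphi(s)}{\rho_s}\le\Pi_s-\Pi_t\le\frac{\varphi(t)-\varphi(s)}{\rho}.$$
Thus $\rho\le\rho_s$. Moreover $\Pi$ is Lipschitz, and $\Pi'_t=-\varphi'(t)\zeta_t=-\delta b\,\mathrm e^{-ct}\zeta_t$ at every continuity point of $\zeta$.

(ii) Both sides of the first identity equal $\delta\Pi_0$ at $t=0$, and both have derivative $\lambda_0\delta b\,\mathrm e^{-rt}\zeta_t$ a.e. Next, $\Sigma^U_0=0$ and, a.e.,
$$\frac{\mathrm d\Sigma^U_t}{\mathrm dt}=\Pi'_t+\mathrm e^{-\lambda_1t}\big(\lambda_1A_t-\lambda_0\mathrm e^{\lambda_1t}\Pi_t\big)=\delta b\,\mathrm e^{-ct}(v_t-\zeta_t).$$

(iii) The functions $\Pi$ associated with $U$ and $V$ differ by at most $\|\overline U-\overline V\|/\rho_b$. Since $\lambda_0\le\lambda_1$, the quantity $\mathrm e^{-\lambda_1t}A_t$ is the integral of $\Pi$ against a positive measure of mass at most $1$. ∎

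We now come to the main argument.

**Proof of Theorem 4.1(i).**

• **Step 1: supporting lines.** Fix $\hat\rho\in\mathfrak R$, the contract designed for her, and a strategy $k$ which is optimal for her. Set
$$\ell(\rho):=\beta_0+\rho P_0,\qquad \overline\ell:=u+\kappa(\ell-u),\qquad \overline\beta:=\overline\ell(0).$$
Then $\overline\ell\le\overline U$ on $\mathfrak R$, with equality at $\hat\rho$.

Suppose that $\overline\beta<u$, that is, $\beta_0<u$. Then $m$ does not vanish a.e., so $T':=\operatorname{ess\,inf}\{t:m_t>0\}$ is finite. By Lemma 3.1(iii)–(iv),
$$b-u\le\mathrm e^{cT'}(U(\hat\rho)-u)\le\mathrm e^{cT'}(U(\rho_g)-u).$$
Therefore $T'\ge t_0:=(\log\kappa)/c$. Put $T:=T'-t_0$. Lemma 3.1(iii) also gives
$$-u\le\beta_{T'}-u\le\mathrm e^{cT}(\overline\beta-u),$$
which means that $\overline\beta\ge\varphi(T)$. Hence
$$\overline\beta=\varphi(L)\quad\text{for a unique }L\in[T,\infty). \tag{B.1}$$

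In all cases we thus have $\overline\beta\ge0$. As $\overline U$ is the maximum of the lines $\overline\ell$, the function $\overline U(\rho)/\rho$ is non-increasing. Together with Corollary 3.1, this proves (A).

In Steps 2 and 3 we keep the assumption $\overline\beta<u$, and prove that
$$v_L\ge1/\hat\rho. \tag{B.2}$$

• **Step 2: deviations of the better types.** By (B.1), $\hat\rho$ is a minimiser in (4.3) at time $L$, and $\overline\ell(\rho)=\varphi(L)+\rho\Pi_L$. Set
$$Y:=\overline U(\hat\rho)-u=\hat\rho\,\Pi_L-u\mathrm e^{-cL}.$$
From now on, $X_t$, $h_t$, $\beta_t$ and $\gamma_t$ stand for the values of these functions at time $t_0+t$. Lemma 3.1(iii)–(iv) gives
$$X^{\hat\rho}_0-u\le Y,\qquad X_T^{\hat\rho}\ge b,\qquad \beta_t\le u-u\mathrm e^{-c(L-t)}\quad\text{for }t\in[0,T]. \tag{B.3}$$

Let $s\in[0,T]$. A bank of type $\rho$ may take the contract of $\hat\rho$, monitor all loans on $[t_0+s,T')$ as long as there is no default, and follow $k$ otherwise. For this strategy, $Q'_{t_0+t}=\kappa^{-1}\mathrm e^{-\delta s-at}$ when $t\in[s,T]$. It cannot give her more than $U(\rho)$, so by Lemma 3.1(i),
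$$\delta\int_s^T\mathrm e^{-at}(h_t^\rho-b)\,\mathrm dt\le\mathrm e^{\delta s}\big(\overline U(\rho)-\overline\ell(\rho)\big). \tag{B.4}$$

For $s\in[0,L]$, write $x:=\hat\rho/\rho_s$. By Lemma 4.1(i) and the assumption on $\rho_g/\rho_b$, we have $u/b=\delta/c\le x\le1$. Consequently, for $t\le L$,
$$G_s(t):=x(b-u)-(1-x)u\mathrm e^{-c(L-t)}\ge xb-u\ge0.$$
This is the only place where that assumption is used. Furthermore,
$$h_t^{\hat\rho}=xh_t^{\rho_s}+(1-x)(\beta_t-\gamma_t)\le xh_t^{\rho_s}+(1-x)\beta_t.$$
With (B.3), this gives $h^{\hat\rho}_t-u\le x(h_t^{\rho_s}-b)+G_s(t)$ for $t\le T$.

Define, for $s\in[0,L]$,
$$F(s):=\frac x\delta\,\mathrm e^{\delta s}\big(\overline U(\rho_s)-\overline\ell(\rho_s)\big)+\int_s^L\mathrm e^{-at}G_s(t)\,\mathrm dt\ \ge0.$$
Applying (B.4) with $\rho=\rho_s$, and using $G_s\ge0$ on $[T,L]$, we obtain
$$\int_s^T\mathrm e^{-at}\big(h^{\hat\rho}_t-u\big)\mathrm dt\le F(s),\qquad s\in[0,T]. \tag{B.5}$$

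The function $F$ is explicit. Since $\overline U(\rho_s)=\varphi(s)+\rho_s\Pi_s$ and $\delta(b-u)=au$,
$$x\big(\overline U(\rho_s)-\overline\ell(\rho_s)\big)=\hat\rho(\Pi_s-\Pi_L)-xu\big(\mathrm e^{-cs}-\mathrm e^{-cL}\big),$$
$$\delta\int_s^L\mathrm e^{-at}G_s(t)\,\mathrm dt=xu\big(\mathrm e^{-as}-\mathrm e^{-aL}\big)-(1-x)u\big(\mathrm e^{-aL}-\mathrm e^{\delta s-cL}\big).$$
The terms containing $x$ cancel, which leaves
$$\delta F(s)=\mathrm e^{\delta s}(\hat\rho\,\Pi_s-Y)-u\mathrm e^{-aL}. \tag{B.6}$$

• **Step 3: averaging.** Let $\nu$ be the sum of a unit mass at $0$ and of the measure $\lambda_0\mathrm e^{\lambda_0s}\mathrm ds$. Then $\nu([0,t])=\mathrm e^{\lambda_0t}$, and
$$\int_{[0,L]}\mathrm e^{\delta s}\Pi_s\,\nu(\mathrm ds)=A_L,\qquad \lambda_1\int_{[0,L]}\mathrm e^{\delta s}\,\nu(\mathrm ds)=\delta+\lambda_0\mathrm e^{\lambda_1L}. \tag{B.7}$$

The strategy $k$ shirks at almost every time before $T'$. By (3.1) and $\delta b=cu$, on $[0,T)$,
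$$\mathrm dX_t^{\hat\rho}\le\big(r(X_t^{\hat\rho}-u)+\lambda_1(h_t^{\hat\rho}-u)\big)\mathrm dt.$$
Using successively $T\le L$ and (B.3), Fubini's theorem, and (B.5) together with $F\ge0$, we get
$$\begin{aligned}\mathrm e^{-rL}(b-u)\le\mathrm e^{-rT}\big(X^{\hat\rho}_T-u\big)&\le Y+\lambda_1\int_0^T\mathrm e^{-rt}\big(h^{\hat\rho}_t-u\big)\mathrm dt\\&=Y+\lambda_1\int_{[0,T]}\int_s^T\mathrm e^{-at}\big(h_t^{\hat\rho}-u\big)\mathrm dt\,\nu(\mathrm ds)\\&\le Y+\lambda_1\int_{[0,L]}F(s)\,\nu(\mathrm ds).\end{aligned}$$

Multiply by $\delta$ and substitute (B.6) and (B.7). The definition of $Y$ and Lemma 4.1(ii) then give
$$\begin{aligned}au\,\mathrm e^{-rL}&\le\hat\rho\lambda_1A_L-\lambda_0\mathrm e^{\lambda_1L}Y-\lambda_1u\,\mathrm e^{-rL}\\&=\hat\rho\big(\lambda_1A_L-\lambda_0\mathrm e^{\lambda_1L}\Pi_L\big)-\delta u\,\mathrm e^{-rL}=\big(\hat\rho\,\delta b\,v_L-\delta u\big)\mathrm e^{-rL}.\end{aligned}$$
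As $(a+\delta)u=\delta b$, this is (B.2).

• **Step 4: conclusion.** Fix $t\ge0$. The function $v$ is increasing, and $v_0=\overline U(\rho_g)/(b\rho_g)\ge1/\rho_g$. This settles the case $\rho_t=\rho_g$.

Otherwise take $\hat\rho\in(\rho_t,\rho_g]$, and write its line as $\overline\ell(\rho)=\overline\beta+\rho\overline P$. Since $\hat\rho$ is not a minimiser at time $t$,
$$\overline P+\frac{\overline\beta-\varphi(t)}{\rho_t}\le\Pi_t<\overline P+\frac{\overline\beta-\varphi(t)}{\hat\rho}.$$
Hence $\overline\beta<\varphi(t)<u$, so the time $L$ in (B.1) is smaller than $t$. By (B.2), $v_t\ge v_L\ge1/\hat\rho$. Letting $\hat\rho\downarrow\rho_t$ proves (B). ∎

**Proof of Theorem 4.1(ii).** By (B) and Lemma 4.1(i), Proposition 4.1 applies to the pair $(\zeta,v_0)$ associated with $U$. Let $W$ be the resulting credible profile. Extend (4.3) to $t=\infty$ by setting $\varphi(\infty):=u$. For $t\in[0,\infty]$,
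$$\varphi(t)+\rho\Pi_t=b\rho v_0+\delta b\int_0^t\mathrm e^{-cs}(1-\rho\zeta_s)\,\mathrm ds.$$
Since $\zeta$ is non-decreasing, it follows that
$$W(\rho)=\max_{t\in[0,\infty]}\big\{\varphi(t)+\rho\Pi_t\big\}\le\overline U(\rho). \tag{B.8}$$
If $\kappa>1$, then $W\le\overline U(\rho_g)=b$ and Lemma 3.2(iii) applies. In all cases, the profile $\widetilde W:=u+(W-u)/\kappa$ is credible, and $\widetilde W\le U$.

Fix $\hat\rho\in\mathfrak R$. By (A), $U$ is Lipschitz and convex. Let $\beta+\rho P$ be its supporting line at $\hat\rho$ given by the right derivative, or by the left derivative if $\hat\rho=\rho_g$. The three monotonicity conditions in (A) give
$$P\ge0,\qquad \overline\beta:=u+\kappa(\beta-u)\ge0,\qquad\beta\le C.$$

If $\beta\le u$, then $\overline\beta=\varphi(t)$ for some $t\in[0,\infty]$, and $\hat\rho$ is a minimiser in (4.3) at that time. Equality then holds in (B.8) at $\hat\rho$, so that $\widetilde W(\hat\rho)=U(\hat\rho)$. If $\beta>u$, the supporting line is itself credible by Lemma 3.2(ii). Hence $U$ is implementable.

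If $(U(\rho)-u)/\rho$ is non-decreasing, then $\beta\le u$ for every $\hat\rho$, so $U=\widetilde W$ is credible. ∎

**Proof of Proposition 4.2.** Take $\theta\equiv0$. Pay at rate $ab/\rho_b$ until a time $t_1>0$, then a lump sum $(b-u)/\rho_b$, and nothing afterwards. Consider the strategy which monitors until $t_1$ and then shirks.

After $t_1$, it is optimal by Lemma 3.1(ii). Before $t_1$, it satisfies $h^\rho_t=X^\rho_t\ge X^{\rho_b}_t=b$ for $\rho\in\mathfrak R$. By Lemma 3.1(i), it is optimal for every type. The profile is therefore
$$U(\rho)=\beta+(b-\beta)\rho/\rho_b,\qquad\beta=u\mathrm e^{-at_1},$$
and $\overline U=U$.

Given $L>0$, choose $t_1$ so that $\beta=\varphi(L)$. Then $\rho_t=\rho_g$ for $t\le L$, and $\rho_t=\rho_b$ for $t>L$. Condition (B) thus requires $v_L\ge1/\rho_b$. For $r=0$, however,
$$v_L-\frac1{\rho_b}=\frac{\varphi(L)}b\Big(\frac1{\rho_g}-\frac1{\rho_b}\Big)+\frac{\lambda_0L}{\rho_g}=\frac L{\rho_g}\Big(c-\delta\frac{\rho_g}{\rho_b}\Big)+O(L^2),$$
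which is negative for small $L$. ∎

## C Proofs of the lower bounds

**Proof of Theorem 5.1(i).** Replacing $\rho$ by $\rho/\rho_g$ and $D$ by $\rho_gD$, we may assume that $\rho_g=1$.

• **Step 1: the profile.** Choose $\sigma>0$, independent of $n$, such that
$$z:=(1+a\sigma)\mathrm e^{2a\sigma}\le\min\{1/\rho_b,\ c/\delta\}.$$
Define
$$\zeta^\star_t:=\begin{cases}1+at,&0\le t<\sigma,\\(1+a\sigma)\mathrm e^{at},&\sigma\le t\le2\sigma,\\ z,&t>2\sigma.\end{cases}$$

Let $\mathcal Z$ be the set of non-decreasing functions which take values in $[1,1+a\sigma]$ on $[0,\sigma)$ and coincide with $\zeta^\star$ on $[\sigma,\infty)$. For $\zeta\in\mathcal Z$, let $v^\zeta$ solve $v'=rv+\lambda_0\zeta$ with $v_\sigma=\zeta^\star_\sigma$. Then $v^\zeta=\zeta$ on $[\sigma,2\sigma]$, and $v^\zeta\ge z$ afterwards. For $t\le\sigma$,
$$\mathrm e^{-rt}v_t^\zeta=(1+a\sigma)\mathrm e^{\lambda_0\sigma}-\lambda_0\int_t^\sigma\mathrm e^{-rs}\zeta_s\,\mathrm ds\ge(1+a\sigma)\big(\mathrm e^{\lambda_0\sigma}-\lambda_0\sigma\big)\ge1+a\sigma. \tag{C.1}$$
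Hence $(\zeta,v_0)$ satisfies (4.1) whenever $\zeta\in\mathcal Z$ and $v_0\ge v_0^\zeta$.

Write $v^\star:=v^{\zeta^\star}$, and set
$$\eta_n:=\frac{a\lambda_0\lambda_1\sigma^3\mathrm e^{-c\sigma}}{24(n+1)^2},\qquad U_n(\rho):=b\rho(v_0^\star-\eta_n)+\delta b\int_0^\infty\mathrm e^{-ct}(1-\rho\zeta^\star_t)^+\,\mathrm dt.$$

• **Step 2: $U_n$ is $n$-wise credible.** Fix types $\rho^1,\dots,\rho^n\in\mathfrak R$. The times $t\in(0,\sigma)$ at which $\rho^i\zeta_t^\star=1$ for some $i$ divide $[0,\sigma)$ into at most $n+1$ intervals.

On each such interval $[p,q)$, define $\zeta:=1+ap$ on $[p,y)$ and $\zeta:=1+aq$ on $[y,q)$. Here $y\in(p,q)$ is chosen, by the intermediate value theorem, so that
$$\int_p^q\mathrm e^{-ct}(\zeta_t-\zeta_t^\star)\,\mathrm dt=0. \tag{C.2}$$
Setting $\zeta:=\zeta^\star$ on $[\sigma,\infty)$, we obtain an element of $\mathcal Z$. Each map $\xi\mapsto(1-\rho^i\xi)^+$ is affine on $[1+ap,1+aq]$, so (C.2) implies
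$$\int_0^\infty\mathrm e^{-ct}(1-\rho^i\zeta_t)^+\,\mathrm dt=\int_0^\infty\mathrm e^{-ct}(1-\rho^i\zeta^\star_t)^+\,\mathrm dt,\qquad i=1,\dots,n. \tag{C.3}$$

On $[p,q)$ we have $(t-y)(\zeta_t-\zeta^\star_t)\ge0$. Using (C.2) again,
$$\begin{aligned}\int_p^q\mathrm e^{-rt}(\zeta_t-\zeta^\star_t)\,\mathrm dt&=\int_p^q\mathrm e^{-ct}\big(\mathrm e^{\lambda_1t}-\mathrm e^{\lambda_1y}\big)(\zeta_t-\zeta^\star_t)\,\mathrm dt\\&\ge\lambda_1\mathrm e^{-c\sigma}\int_p^q|t-y|\,|\zeta_t-\zeta^\star_t|\,\mathrm dt=\frac{a\lambda_1\mathrm e^{-c\sigma}}6\big((y-p)^3+(q-y)^3\big).\end{aligned}$$
There are at most $2(n+1)$ lengths of the form $y-p$ or $q-y$, and their sum is $\sigma$. By convexity, the sum of their cubes is at least $\sigma^3/(4(n+1)^2)$. The equality in (C.1) then gives
$$v_0^\star-v_0^\zeta=\lambda_0\int_0^\sigma\mathrm e^{-rt}(\zeta_t-\zeta_t^\star)\,\mathrm dt\ge\eta_n.$$

Proposition 4.1 therefore applies to $(\zeta,v_0^\star-\eta_n)$. By (C.3), the resulting contract gives $U_n(\rho^i)$ to each type $\rho^i$. We also record, from (C.1), that
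$$U_n(1)=b(v_0^\star-\eta_n)\ge bv_0^\zeta\ge b(1+a\sigma). \tag{C.4}$$

• **Step 3: distance to the implementable profiles.** We apply Section 4 on the interval $\mathfrak R':=[1/z,1]\subset\mathfrak R$, whose endpoints have ratio at most $c/\delta$. By (C.4), $\overline{U_n}=U_n$. For every $t\geq0$ and $\rho\in\mathfrak R'$,
$$U_n(\rho)\ge\varphi(t)+\rho\bigg(b(v_0^\star-\eta_n)-\delta b\int_0^t\mathrm e^{-cs}\zeta^\star_s\,\mathrm ds\bigg),$$
with equality at $\rho=1/\zeta_t^\star\in\mathfrak R'$. The expression in brackets is thus the function $\Pi_t$ associated with $U_n$.

By Lemma 4.1(i), the schedule associated with $U_n$ equals $\zeta^\star$ a.e., and the corresponding function $v$ is $v^\star_t-\eta_n\mathrm e^{rt}$. Since $v^\star=\zeta^\star$ on $[\sigma,2\sigma]$, Lemma 4.1(ii) gives
$$\Sigma^{U_n}_{2\sigma}-\Sigma^{U_n}_\sigma=-\delta b\,\eta_n\int_\sigma^{2\sigma}\mathrm e^{-\lambda_1t}\,\mathrm dt\le-\delta b\sigma\mathrm e^{-2\lambda_1\sigma}\eta_n.$$

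Now let $V\in\mathcal M(\mathfrak R)$ and $d:=\|U_n-V\|$. Suppose that $d\le ab\sigma$. Then $V(1)\ge b$ by (C.4), so $\overline V=V$. The restriction of $V$ to $\mathfrak R'$ is implementable, so $\Sigma^V$ is non-decreasing by Theorem 4.1(i). Lemma 4.1(iii), applied at times $\sigma$ and $2\sigma$, yields $4zd\ge\delta b\sigma\mathrm e^{-2\lambda_1\sigma}\eta_n$. In all cases,
$$d\ge\min\bigg\{ab\sigma,\ \frac{\delta b\sigma\mathrm e^{-2\lambda_1\sigma}}{4z}\,\eta_n\bigg\}\ge\frac K{n^2},$$
for some $K>0$ independent of $n$. ∎

The upper bound relies on a standard interpolation lemma, which we prove for completeness.

**Lemma C.1.** *Let $U$ be continuous and convex on a compact interval of length $l$, with slopes in an interval of length $\Delta>0$. For every $n\ge3$, there is a set of at most $n$ points, containing both endpoints, such that every convex function $V$ equal to $U$ at these points satisfies $\|U-V\|\le8l\Delta/n^2$.*

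**Proof.** Let $j:=\lfloor(n-1)/2\rfloor\ge n/4$. On the interior of the interval, the function $x\mapsto x/l+U'_+(x)/\Delta$ is increasing, and its range lies in an interval of length $2$. Dividing the latter into $j$ equal parts and taking preimages, we obtain at most $j$ cells.

Let $l_i$ be the length of a cell, and $\Delta_i$ the oscillation of $U'_+$ on its interior. Then $l_i/l+\Delta_i/\Delta\le2/j$, and hence $l_i\Delta_i\le l\Delta/j^2$.

Select the endpoints and midpoints of the cells, which gives at most $2j+1\le n$ points. On a cell, let $\chi$ be the common chord of $U$ and $V$. By convexity, $0\le\chi-U\le l_i\Delta_i/4$. The function $\chi-V$ is concave and non-negative, so it is at most twice its value at the midpoint, and thus at most $l_i\Delta_i/2$. Therefore $\|U-V\|\le l\Delta/(2j^2)\le 8l\Delta/n^2$. ∎

**Proof of Theorem 5.1(ii).** Each of the convexity and monotonicity properties in Corollary 3.1 involves at most three types, so they all hold for $U$. In particular $U$ is continuous and convex, and
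$$U'_-(\rho_g)\le\frac{U(\rho_g)}{\rho_g}\le\frac{U(\rho_b)}{\rho_b},\qquad U'_+(\rho_b)\ge\frac{U(\rho_b)-C}{\rho_b}.$$
Apply Lemma C.1 with $l=\rho_g-\rho_b$ and $\Delta=C/\rho_b$. Some contract $\Psi$ reproduces $U$ at the selected points. Its profile $V:=U^\Psi$ is convex, and so satisfies the required bound. ∎

**Proof of Corollary 5.1.** Choose an integer $K'\geq1$ such that $8C(\rho_g/\rho_b-1)/K'^2<K$. Let $\mathfrak R_n$ be the set of at most $K'n$ points given by Lemma C.1 for $U_n$. If the restriction of $U_n$ to $\mathfrak R_n$ were implementable, it would extend to some $V\in\mathcal M(\mathfrak R)$. This $V$ is convex, so $\|U_n-V\|<K/n^2$, which contradicts Theorem 5.1(i).

Finally, a condition on at most $n$ coordinates which holds throughout $\mathcal C(\mathfrak R_n)$ also holds for this restriction. Such conditions therefore cannot define either set. ∎

**Proof of Proposition 5.1.** The two profiles are credible by Lemma 3.2. Since $u<\ell_\eta(\rho_b)<b$, we can choose $\rho'\in(\rho_b,\rho_g]$ such that $\ell_\eta(\rho')<b$ and $x:=\rho'/\rho_b\le c/\delta$. On the interval $[\rho_b,\rho']$,
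$$\overline{\ell_\eta}(\rho)=\varphi(L)+\mathrm e^{-cL}\frac{b\rho}{\rho_b},\qquad\text{where}\quad\mathrm e^{cL}:=\frac{bx-u}{b-u}=1+\frac ca(x-1)<x^{c/a},$$
the last step being Bernoulli's inequality.

Thus $v_0=1/\rho'$, while $\zeta_t=1/\rho'$ for $t\le L$ and $\zeta_t=1/\rho_b$ for $t>L$. On $[0,L]$ we have $\zeta\le v$, hence $v'\le av$, and
$$v_L\le\mathrm e^{aL}/\rho'<1/\rho_b.$$
By Lemma 4.1(ii), $\Sigma^{\ell_\eta}$ is strictly decreasing just after $L$.

Suppose that implementable profiles $V_j$ converge uniformly to $\ell_\eta$. On $[\rho_b,\rho']$, the functions $\overline{V_j}$ are then defined for large $j$, and converge uniformly to $\overline{\ell_\eta}$. Each $\Sigma^{V_j}$ is non-decreasing by Theorem 4.1(i). By Lemma 4.1(iii), so is $\Sigma^{\ell_\eta}$, a contradiction.

Finally, let $\mathfrak R$ consist of three types, the extreme ones being $\rho_b$ and $\rho_g$. If $\ell_\eta$ were implementable on $\mathfrak R$, it would have an implementable extension to $[\rho_b,\rho_g]$. This extension is convex, and it agrees with the affine function $\ell_\eta$ at both endpoints and at an interior point. It would therefore equal $\ell_\eta$, which we have just excluded. ∎

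**Proof of Corollary 5.2.** With one loan and $r=0$, (A.1) reads $\alpha_1\mathbb E^{\mathbb P^k}[\tau]+\alpha_1\varepsilon\beta_0/B=1$. Moreover $\mathbb E^{\mathbb P^k}[D_\tau]=(u^b-\beta_0)/\rho_b$. The investor's payoff is thus
$$\frac\mu{\alpha_1}-\frac{u^b}{\rho_b}-\Big(\frac{\mu\varepsilon}B-\frac1{\rho_b}\Big)\beta_0,$$
and the factor in brackets is positive.

The point $(u,u)$ is reached with $\beta_0=u$, by paying nothing. The point $(b,b\rho_g/\rho_b)$ is reached with $\beta_0=0$, by an annuity. If $V^b$ were concave, their midpoint would be reached by contracts $\Psi_j$ under which the private benefits $\beta^j_0$ of the bad bank satisfy $\limsup_j\beta^j_0\le u/2$.

Each $U^{\Psi_j}$ is convex and equals $\ell_{1/2}$ at $\rho_b$ and $\rho_g$. Since every type can imitate the bad bank,
$$\ell_{1/2}(\rho)-\Big(\beta_0^j-\frac u2\Big)\Big(\frac\rho{\rho_b}-1\Big)\le U^{\Psi_j}(\rho)\le\ell_{1/2}(\rho),\qquad\rho\in[\rho_b,\rho_g].$$
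Hence $U^{\Psi_j}$ converges uniformly to $\ell_{1/2}$, which contradicts Proposition 5.1. ∎
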